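# Steady-state error of long sparse proportionate filters with independent white regressors: Analysis with the true gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the steady-state mean-square deviation (MSD) of proportionate normalized adaptive filters without replacing their weight-dependent gains by deterministic ones. The class includes the IPNLMS and the regularized stable-PNLMF algorithms. We assume a system of bounded norm, independent regressors with i.i.d. symmetric entries, and data with positive continuous densities and finite moments. We prove mean-square stability for step sizes μ below a non-explicit threshold that does not depend on the filter length M. For such step sizes and sparse systems, as Mμ → ∞, the MSD obeys the equation of Sayin, Yilmaz, Demir and Kozat with an additional explicit factor ρ ∈ [1−γ, 1], where γ ∈ (0,1) is the proportionality factor. The factor equals one exactly when the ℓ₁ norm of the system is of larger order than √(Mμ). At a fixed step size it equals 1−γ. We also find the limiting distribution of the gains.

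**Keywords:** Proportionate update; Krylov subspace; Error nonlinearity; Steady-state analysis; Mean-field limit

## 1. Introduction

Echo paths and many communication channels have long impulse responses with few significant taps. Proportionate algorithms exploit this by giving each tap a gain that grows with its estimated magnitude [2,3]. A Krylov change of basis carries the idea over to dispersive systems [4].

Sayin et al. [1] combined these methods with error nonlinearities and analyzed them through the energy relation of [5]. Their steady-state result [1, Theorem 2] is

$$\xi=\frac{\mu}{2}\,\mathrm{Tr}\{\bar{\mathbf Y}\}\,\frac{h_U}{h_G},\tag{1}$$

where ξ is the MSD, $h_U$ and $h_G$ are moments of the nonlinearity, and $\bar{\mathbf Y}$ is determined by the mean gains. Besides white i.i.d. Gaussian data, the derivation postulates stability, Gaussian a priori errors and two decorrelation properties. One of these allows the gain matrix to be replaced by its mean.

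Other analyses of proportionate filters also rely on approximations [6–8], and recent work still averages the gains [9]. The steady-state MSD has been reported to be universal across gain rules [10]. The conditional law of the weight deviations is studied in [11]. We know of no rigorous evaluation of the long-filter steady state with the true gains.

The closest rigorous results are the high-dimensional limits for online learning in [12] and for diagonal linear networks in [13]. These limit theorems concern bounded intervals of rescaled time. We borrow the empirical-measure viewpoint of [12], but let time tend to infinity first. The mechanism behind our correction, shrinkage caused by state-dependent noise, is known for label-noise gradient descent [14,15].

Our contributions, for white i.i.d. regressors, nonlinearities of linear growth and small step sizes, are the following. (1) We prove stability, and we need none of the Gaussianity or decorrelation postulates. (2) For long sparse filters we show that (1) must be multiplied by an explicit factor ρ ∈ [1−γ, 1]. Thus (1) can overestimate the MSD by an arbitrarily large factor when γ is close to one. (3) We identify the limiting law of the gains. The key step is a comparison argument that rules out persistent fluctuations of the ℓ₁ normalizer for every γ ∈ (0,1).

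Sections 2 and 3 give the model and the algorithms. Section 4 contains the analysis, which culminates in Theorem 2. Section 5 gives examples and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For an array $z_k$, we write $\langle z\rangle=M^{-1}\sum_k z_k$ and $\langle z\rangle_J=M^{-1}\sum_{k\in J}z_k$. The time index is often suppressed, and Δ denotes a one-step increment. $E_t$ is expectation given $\mathbf w_t$, and $[z]_q=(E_t|z|^q)^{1/q}$.

## 2. System description

We observe $d_t=\mathbf w_o^T\mathbf x_t+v_t$, where $\mathbf w_o\in\mathbb R^M$ and $\|\mathbf w_o\|\le K$ for a fixed K. The estimate $\mathbf w_t$ has deviation and output error

$$\tilde{\mathbf w}_t=\mathbf w_t-\mathbf w_o,\qquad e_t=v_t-\mathbf x_t^T\tilde{\mathbf w}_t .$$

We seek the steady-state MSD $\xi=\lim_{t\to\infty}E\|\tilde{\mathbf w}_t\|^2$.

## 3. Proportionate update and Krylov projection

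Fix γ ∈ (0,1) and κ, ϵ > 0, and put $a=1-\gamma$. The update is

$$\mathbf w_{t+1}=\mathbf w_t+\mu\,\mathbf G_t\mathbf x_t\,\frac{f(e_t,y_t)}{y_t+\epsilon},\qquad y_t=\mathbf x_t^T\mathbf G_t\mathbf x_t,\tag{2}$$

$$\mathbf G=\mathrm{diag}(\phi_1,\dots,\phi_M),\qquad \phi_k=\frac aM+\gamma\frac{|w_k|}{S},\qquad S=\|\mathbf w\|_1+\kappa .$$

The choice $f=e$ is IPNLMS [3]. The choice $f=2e^3/(y+e^2)$ is the regularized stable-PNLMF algorithm of [1], which builds on [16].

The Krylov versions [1,4] run (2) on $\mathbf Q^T\mathbf w_t$ with regressor $\mathbf Q^T\mathbf x_t$. The orthogonal matrix $\mathbf Q$ is computed once from $t_0$ training samples. Its first column is parallel to $\hat{\mathbf p}=t_0^{-1}\sum_{t\le t_0}\mathbf x_td_t$.

## 4. Performance analysis

**Assumption 1.** The pairs $(\mathbf x_t,v_t)$ are i.i.d. The noise and the entries of $\mathbf x_t$ are mutually independent, with positive continuous densities and finite moments of all orders. The entries share one even density of unit variance. These laws do not depend on M.

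**Assumption 2.** The functions f and $f'=\partial f/\partial e$ are continuous on $\mathbb R\times(0,\infty)$, $f(0,y)=0$, and $f'$ is nonnegative and bounded. For every $y_0$ there is an $e_0$ such that $f'$ is bounded away from zero on $\{|e|\ge e_0,\ y\le y_0\}$. The function $f(\cdot,1)$ has bounded continuous second and third derivatives.

Both nonlinearities of Section 3 satisfy Assumption 2, as do their convex combinations. The next assumption is used only from Section 4.3 onward.

**Assumption 3.** The step size and $\mathbf w_o$ may depend on M, with $M\to\infty$ and $M\mu\to\infty$. The numbers $\theta_k=\sqrt{M/\mu}\,w_{o,k}$ satisfy

$$\langle\min(|\theta|,1)\rangle\to0,\qquad \langle|\theta|\rangle=\frac{\|\mathbf w_o\|_1}{\sqrt{M\mu}}\to\Theta\in[0,\infty].$$

The first condition expresses sparsity. It holds whenever $\mathbf w_o$ has o(M) nonzero entries. A fixed step size is allowed.

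Unless stated otherwise, constants c, C > 0 depend only on γ, κ, ϵ, K, f, the data laws and any exponent being used. An estimate with exponent q is asserted for μ below a threshold depending on q and, from Section 4.3 onward, for large M. The final results use finitely many exponents, so one threshold $\mu_0\le1$ suffices.

### 4.1. One-step moments

Set

$$F=\frac{f(e,y)}{y+\epsilon},\qquad \sigma^2=1+\|\tilde{\mathbf w}\|^2,\qquad \nu=\sum_k\phi_k^2\in[a^2/M,1].$$

The Marcinkiewicz–Zygmund inequality gives $[\mathbf c^T\mathbf x]_q\le C\|\mathbf c\|$, so $[F]_q\le C\sigma$.

Let $e_k=e+\tilde w_kx_k$. Reversing the sign of $x_k$ preserves $e_k$, y and the law of the data. Averaging over this reversal gives the exact identity

$$E_t[x_kF]=-H_k\tilde w_k,\qquad H_k=E_t\Big[\frac{x_k^2}{2(y+\epsilon)}\int_{-1}^1f'(e_k+s\tilde w_kx_k,y)\,ds\Big].\tag{3}$$

With $V_k=E_t[x_k^2F^2]$, we have in every state

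$$c\le H_k\le C,\qquad c\sigma^2\le V_k\le C\sigma^2 .\tag{4}$$

The upper bounds are immediate. For the lower bounds, note that $E_ty\le1$, $E_tx_k^2=1$ and $E_t[x_k^2(1+(\mathbf x^T\tilde{\mathbf w})^2)]\ge\sigma^2$. By the Markov and Cauchy–Schwarz inequalities, for a fixed large $y_0$ the event $\{y\le y_0\}$ contributes at least 1/2 and σ²/2 to the last two expectations.

Given such an $\mathbf x$, with probability at least c the noise has magnitude above $e_0+1$ and the sign of $-\mathbf x^T\tilde{\mathbf w}$. Then $f^2\ge c(1+(\mathbf x^T\tilde{\mathbf w})^2)$. In the same way, for each s the value of $f'$ in (3) exceeds c with probability at least c. This proves (4).

For a standard Gaussian Z independent of v, define

$$h_G(\xi)=Ef'(v+\sqrt\xi Z,1),\qquad h_U(\xi)=Ef(v+\sqrt\xi Z,1)^2,$$

$$H(\xi)=\frac{h_G(\xi)}{1+\epsilon},\qquad V(\xi)=\frac{h_U(\xi)}{(1+\epsilon)^2},\qquad \tau(\xi)=\frac{V(\xi)}{2H(\xi)} .$$

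Consider any sequence of states with $\|\tilde{\mathbf w}\|$ bounded and

$$\|\tilde{\mathbf w}\|_\infty\to0,\qquad \nu\to0,\qquad \textstyle\sum_k\phi_k\to1.\tag{5}$$

Then y → 1 in probability. The Lyapunov central limit theorem for $e_k$ and uniform integrability give

$$\max_k\big(|H_k-H(\|\tilde{\mathbf w}\|^2)|+|V_k-V(\|\tilde{\mathbf w}\|^2)|\big)\to0.\tag{6}$$

In particular, $c\le H(\xi)\le C$ and $c\le\tau(\xi)\le C(1+\xi)$. The function τ is locally Lipschitz on [0,∞), because $h_G'=\frac12Ef'''$ and $h_U'=E[f'^2+ff'']$.

### 4.2. Stability analysis

Let $W=\|\tilde{\mathbf w}\|^2$ and $D=\sum_k\phi_k\tilde w_k^2$. From (2)–(4),

$$E_t\Delta W\le-c\mu D+C\mu^2\sigma^2\nu,\qquad [\Delta W]_q\le C\mu\sigma^2\sqrt\nu .\tag{7}$$

Suppose $W\ge W_0=(2K+1)^2$. Then $\mathbf w^T\tilde{\mathbf w}\ge W/2$, and Cauchy–Schwarz gives $\sum_k|w_k|\tilde w_k^2\ge W^2/(4S)$. Therefore

$$D\ge \frac{aW}{M}+\frac{\gamma W^2}{4S^2},\qquad \nu\le\frac2M+\frac{CW}{S^2}.$$

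So $D\ge c\nu\sigma^2$, and $E_t\Delta W\le-c\mu\nu\sigma^2$ for small μ.

Put $Y=(W-W_0)_+$. For an integer q ≥ 3, Taylor's formula gives, in every state,

$$E_t\Delta(Y^q)\le\mu\nu\sigma^2\big\{-cY^{q-1}+C\mu\sigma^2Y^{q-2}+C(\mu\sigma^2)^{q-1}\big\}.$$

Using $Y\le\sigma^2\le C(1+Y)$ and Young's inequality, we obtain

$$E_t\Delta(Y^q)\le\mu\nu(-cY^q+C\mu^{q-1})\le-\frac{c\mu}{M}Y^q+C\mu^q\nu.\tag{8}$$

Now fix M and let $\mathbf w$ and $\mathbf x$ range over bounded sets. As a function of v, F is Lipschitz and maps a fixed bounded interval onto a set containing [1,2]. Hence the law of $(\mathbf x,F)$ dominates a multiple of Lebesgue measure on any ball times [1,2]. Since $\Delta\mathbf w=\mu F\mathbf G\mathbf x$ and $a/M\le\phi_k\le1$, the transition law dominates a multiple of Lebesgue measure on any ball, uniformly over bounded $\mathbf w$. So the chain is irreducible and aperiodic, and compact sets are small.

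For such chains we use two standard facts [17, Theorems 15.0.1 and 14.3.7]. First, a geometric drift inequality for a function $\mathcal V\ge1$ with compact sublevel sets gives a unique stationary law and convergence of the expectations of all functions dominated by $\mathcal V$. Second, $E_t\Delta\mathcal V\le-h_1+h_2$ with $h_1,h_2\ge0$ implies $Eh_1\le Eh_2$ under that law. Taking $\mathcal V=1+Y^3$ proves the following result.

**Theorem 1.** *Under Assumptions 1 and 2, there is a $\mu_0>0$, independent of M, such that for $0<\mu\le\mu_0$ and $\|\mathbf w_o\|\le K$ the recursion (2) has a unique stationary law. From every initial vector, $E\|\tilde{\mathbf w}_t\|^2$ converges to its finite stationary value ξ.*

From now on, P and E refer to the stationary chain. By (8),

$$EY^q\le CM\mu^{q-1}E\nu,\qquad\text{and in particular}\quad E\sigma^{2q}\le CM.\tag{9}$$

### 4.3. A lower bound on the normalizer

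We rescale by setting

$$\delta=\frac\mu M,\quad u_k=\frac{w_k}{\sqrt\delta},\quad \tilde u_k=u_k-\theta_k,\quad n=\frac{S}{\sqrt{M\mu}},\quad b=\frac\gamma n,\quad g_k=M\phi_k=a+b|u_k| .$$

Then $n=\langle|u|\rangle+\kappa/\sqrt{M\mu}$, $\langle g\rangle\le1$, and

$$\Delta u_k=\sqrt\delta\,g_kx_kF,\qquad E_t\Delta u_k=-\delta g_kH_k\tilde u_k,\qquad E_t(\Delta u_k)^2=\delta g_k^2V_k.\tag{10}$$

We will show that there is a $c_0>0$ such that, for every q,

$$P(n<c_0)\le CM^{-q},\qquad Eb^q+E\sigma^q\le C.\tag{11}$$

**A test function at each scale.** For a small η > 0, choose a smooth even χ with the following properties:

- $\chi(X)=X^2$ for $|X|\le1$;
- $0\le\chi'\le3$ on [0,∞), and χ′ has compact support;
- $|X|\chi''(X)\ge-\eta$.

This is possible because $\int_1^\infty dX/X=\infty$. For j = 2, 3, the Taylor remainder of χ after the term of order j−1 is at most

$$C_\eta\big(|\Delta X|/(1+|X|)\big)^j.\tag{12}$$

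For bounded X this is Taylor's theorem. For large X, the value of χ changes only if $|\Delta X|\ge|X|/2$.

The set $I=\{k:|\theta_k|\le1\}$ has at least M/2 elements. For $0<\lambda\le\lambda_0\le1$, let

$$X_k=\frac{u_k}\lambda,\qquad\omega=\frac{\sqrt\delta\,\sigma}\lambda,\qquad B_\lambda=\langle\chi(X)\rangle_I+\frac{\omega^2}{\sqrt\mu}.$$

We have $\langle\chi(X)\rangle_I\le3n/\lambda$. Also $\sigma\le CS$, so $\sqrt\delta\sigma\le C\mu n$. Considering the larger term of $B_\lambda$ shows, for small μ, that

$$B_\lambda>1/8\quad\Longrightarrow\quad n\ge\lambda/48.\tag{13}$$

Call λ *regular* if $B_\lambda>1/8$ and $\omega^2\le\sqrt\mu$. At a regular scale, $g_k\le1+48|X_k|$, so $g_k\chi'(X_k)$ is bounded. The linear part of $\Delta\langle\chi(X)\rangle_I$ is therefore $O(\omega/\sqrt M)$ in each conditional $L^q$. By (7) and (12),

$$[\Delta B_\lambda]_q\le C_\eta(\omega/\sqrt M+\omega^2).\tag{14}$$

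Suppose also that $B_\lambda\le1/4$, and expand $E_t\Delta B_\lambda$ using (10).

- At least M/4 indices in I have $|X_k|\le1$. By (4), their second-order terms contribute at least $c\omega^2$.
- For the other indices in I, $g_k^2\chi''(X_k)\ge-49\eta g_k$. They contribute at least $-C\eta\omega^2$. Here and in the preceding item, the constants do not depend on η.
- The first-order terms total at most $C_\eta\delta/\lambda\le C_\eta\lambda_0\omega^2$ in absolute value.
- The Taylor remainder and the change of $\omega^2/\sqrt\mu$ contribute at most $C_\eta\mu^{1/4}\omega^2$.

Fix η small, then $\lambda_0$, and then restrict μ. We obtain

$$E_t\Delta B_\lambda\ge c\omega^2\quad\text{whenever }1/8<B_\lambda\le1/4.\tag{15}$$

**Combining the scales.** Let Λ be smooth and nonincreasing, equal to 1 on (−∞,1/8] and to 0 on [1/4,∞). Define

$$U=\int_0^{\lambda_0}\Lambda(B_\lambda)\,\lambda\,d\lambda .$$

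Scales with $B_\lambda\le1/8$ cannot increase U. Hence $\Delta U\le\Xi$, where Ξ is the contribution to ΔU from all other scales.

Scales with $\omega^2>\sqrt\mu$ have total weight at most $\delta\sigma^2/\sqrt\mu$. They contribute only if σ² falls by a factor of four in one step. By (7), this has conditional probability at most $C\mu^q$.

Over the regular scales, $\int d\lambda/\lambda\le\log M$ and $\int\omega^4\lambda\,d\lambda\le\delta\sigma^2\sqrt\mu$. Thus (14) and (15) give

$$E_t\Xi\le\delta\sigma^2\Big\{-c\int_0^{\lambda_0}|\Lambda'(B_\lambda)|\frac{d\lambda}\lambda+C\sqrt\mu+\frac{C\log M}{M}\Big\},$$

$$[\Xi]_q\le C\sqrt\delta\,\sigma\big(M^{-1/2}+\sqrt\delta\,\sigma\log M\big).$$

The function $B_\lambda$ decreases from infinity as λ increases, and $|\lambda\,\partial_\lambda B_\lambda|\le C$ wherever $\Lambda'(B_\lambda)\ne0$. So the integral in braces is at least $c\Lambda(B_{\lambda_0})\ge cU$.

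Let $U_+=(U-\lambda_0^2/8)_+$. For small μ and large M, we have $E_t\Xi\le-c\delta\sigma^2$ whenever $U_+>0$. On $\{\sigma\le M^{1/8}\}$ we also have $[\Xi]_q\le C\sqrt\delta\sigma M^{-1/4}$. On that event, Taylor's formula and Young's inequality give

$$E_t\Delta(U_+^q)\le\delta\sigma^2\big(-cU_+^{q-1}+CM^{-1/2}U_+^{q-2}\big)+CM^{-q/4}\le-c\delta U_+^{q-1}+CM^{-q/4}.$$

The complementary event has probability at most $CM^{1-q/4}$ by (9), and $U\le1$. Stationarity and $\delta\ge M^{-2}$ now yield $EU_+^{q-1}\le CM^{3-q/4}$.

If $n<c_0=\lambda_0/96$, then (13) forces $\Lambda(B_\lambda)=1$ on $[\lambda_0/2,\lambda_0]$, so $U_+\ge\lambda_0^2/4$. This proves the first bound in (11). The bound on b follows because $n\ge\kappa/\sqrt M$ always.

Finally,

$$\nu\le\frac2M+\frac{Cb^2\sigma^2}{M\mu}.\tag{16}$$

Use this on $\{n\ge c_0\}$ and use ν ≤ 1 elsewhere. Then (9) gives $EY^q\le C(1+EY)$, which completes the proof of (11).

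### 4.4. Moments of the individual taps

For a deterministic L ≥ 1, put

$$\bar g_k=1+|\theta_k|/L,\qquad z_k=\tilde u_k/\sqrt{\bar g_k},\qquad\Gamma=\sigma^2(1+L/n).$$

Then $\sigma^2g_k/\bar g_k\le\Gamma(1+|z_k|)$ and $\delta g_k\le1$. For even q ≥ 4, (10) and Young's inequality give

$$E_t\Delta(z_k^q)\le\delta g_k\big\{-cz_k^q+Cz_k^{q-2}\Gamma(1+|z_k|)+C(\Gamma(1+|z_k|))^{q/2}\big\}\le\delta g_k(-cz_k^q+C\Gamma^q).$$

By stationarity and $\langle g\rangle\le1$,

$$E\langle gz^q\rangle\le C\,E\Gamma^q.\tag{17}$$

Let $\bar n=1+\langle|\theta|\rangle$, and first take L = 1. Then (11), (17) and $g_k\ge a$ bound every $E\langle z^q\rangle$. Since $\langle|\tilde u|\rangle\le(\bar n\langle z^2\rangle)^{1/2}$,

$$E\big|n-\langle|\theta|\rangle\big|^q\le C\bar n^{q/2}.\tag{18}$$

For $\bar n\ge4$, it follows that $P(n<\bar n/4)\le C\bar n^{-q}$ for every q. Together with (11), this bounds every moment of both $n/\bar n$ and $\bar n/n$.

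From now on take $L=\bar n$, so that $\langle\bar g\rangle\le2$. The right side of (17) is still bounded. If $|\tilde u_k|\le|\theta_k|/2$, then $|\theta_k|\le2|u_k|\le2ng_k/\gamma$. Otherwise $\bar g_k\le1+2|z_k|\sqrt{\bar g_k}$. In either case,

$$\bar g_k\le C(1+n/\bar n)\,g_k(1+z_k^2).$$

Cauchy–Schwarz and (17) therefore give

$$E\langle\bar g|z|^q\rangle\le C.\tag{19}$$

Note that $\|\tilde{\mathbf w}\|^2=\mu\langle\tilde u^2\rangle=\mu\langle\bar gz^2\rangle$. Moreover,

$$\sum_k\tilde w_k^4\le\mu\delta(1+K/\sqrt\delta)\langle\bar gz^4\rangle,\qquad \sum_k\phi_k=1-\frac{\kappa b}{\sqrt{M\mu}} .$$

With (16), these show that (5) holds in probability. By (4) and (11), the convergence (6) then holds in $L^q$.

### 4.5. The inactive taps

Pass to a subsequence along which $\mu\to\mu_\infty\in[0,\mu_0]$. If $\mu_\infty>0$, then $\langle\theta^2\rangle\le K^2/\mu$ is bounded, and Assumption 3 forces Θ = 0. In this subsection we suppose Θ < ∞.

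**The limiting equation.** Choose $\eta_M\to0$ such that $J=\{k:|\theta_k|>\eta_M\}$ has o(M) elements. Let $p_s^M$, $s\in\mathbb R$, be the empirical law of $\{u_k:k\notin J\}$ at time $\lfloor s/\delta\rfloor$ of the two-sided stationary chain. Denote its absolute moments by $m_j^M$. By (19) and Cauchy–Schwarz,

$$Em_4^M\le C,\qquad n=\Theta+m_1^M+o_P(1),\qquad\|\tilde{\mathbf w}\|^2=\mu_\infty m_2^M+o_P(1).\tag{20}$$

For the last relation, note that $\langle\bar g\rangle_J\to0$ when $\mu_\infty>0$.

Let $\zeta\in C_c^\infty(\mathbb R)$. Expand as in (12) and (14), now with λ = 1 and $g_k\le(1+b)(1+|u_k|)$. One increment of $\int\zeta\,dp^M$ has second moment $O(\delta/M+\delta^2)=o(\delta)$. Its conditional mean divided by δ is bounded in L², and differs by o(1) in L¹ from $\int\mathcal L\zeta\,dp^M$, where

$$\mathcal L\zeta=H\{-g\,u\,\zeta'+\tau g^2\zeta''\},\qquad g=a+b|u|.$$

Here H and τ are evaluated at $\|\tilde{\mathbf w}\|^2$.

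On bounded intervals of s, the martingale part vanishes by Doob's inequality. The interpolated compensator has increments with second moment $O(|s-s'|^2)$. Thus $p^M$ is tight as a process in the vaguely compact space of sub-probability measures, and its limits are continuous.

Take a limit p along a further subsequence. It is stationary, with $Em_4\le C$. By (20), the mass and the first two absolute moments converge jointly with $p^M$ at each time. The L² bound lets us pass to the limit in time integrals. Hence, almost surely, $\partial_sp=\mathcal L^*p$ weakly, with

$$b(s)=\frac\gamma{\Theta+m_1(s)}\le\frac\gamma{c_0},\qquad H=H(\mu_\infty m_2(s)),\qquad\tau=\tau(\mu_\infty m_2(s))\tag{21}$$

for almost every s. The coefficients are integrable against $p_s\,ds$ on bounded intervals. Cutoff functions show that the mass is always one, so p is narrowly continuous.

**Bounds on the coefficients.** Let $b_1,b_2$ be the essential infimum and supremum of b(0), and define $\tau_1,\tau_2$ likewise. If $\mu_\infty=0$, then $\tau_1=\tau_2=\tau(0)$.

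If $\mu_\infty>0$, then $bm_1=\gamma$. Since $m_3\ge m_2^2/m_1$,

$$\int gu^2dp\ge(a+b^2m_2)m_2,\qquad\int g^2dp\le2(a+b^2m_2).$$

The fourth-moment bound permits the test function $u^2$, which gives

$$\frac{dm_2}{ds}\le2H(a+b^2m_2)\{C(1+\mu_0m_2)-m_2\}.$$

For small $\mu_0$, $m_2$ therefore decays exponentially whenever it exceeds a fixed constant. Stationarity implies $m_2\le C$ almost surely. So in this case $b_1,b_2,\tau_1,\tau_2$ lie in a compact subset of (0,∞) that does not grow as $\mu_0$ decreases.

**Two comparison laws.** For $b,b'\ge0$ and τ > 0, let $R(b,b',\tau)$ have the density π on [0,∞) determined by

$$-(\log\pi)'(r)=\frac{2b}{a+br}+\frac r{\tau(a+b'r)} .\tag{22}$$

All its moments are finite. Put

$$R_+=R(b_1,b_2,\tau_2),\qquad R_-=R(b_2,b_1,\tau_1),$$

with densities $\pi_\pm$. We claim that, almost surely, in the stochastic order,

$$R_-\ \preceq\ (|u|\text{ under }p_0)\ \preceq\ R_+ .\tag{23}$$

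Fix a realization of p, so that the coefficients (21) are deterministic functions of s. With $g=a+b(s)r$, define the drifts

$$\beta=-Hgr,\qquad\beta_\pm=H\tau\,(g^2\pi_\pm)'/\pi_\pm .$$

The first term of (22) increases in b, and the second decreases in b′ and τ. It follows that $\beta_-\le\beta\le\beta_+$ for almost every s. The symmetrized density $\pi_\pm(|u|)/2$ is a time-independent solution of the Fokker–Planck equation with drift $\mathrm{sgn}(u)\beta_\pm(s,|u|)$ and the same diffusion coefficient as $\mathcal L$, since its flux is zero.

We use the superposition principle [18, Theorem 2.5]: a narrowly continuous probability-valued weak solution of a Fokker–Planck equation, whose coefficients are integrable against it, is the family of marginals of a solution of the associated martingale problem. Apply it on $[s_0,0]$ to p and to the two symmetrized densities.

By Tanaka's formula, the absolute values $r,r^+,r^-$ of the three processes solve equations reflected at zero. Their drifts are $\beta,\beta_+,\beta_-$, and their common noise coefficient is $\sqrt{2H\tau}\,(a+b(s)r)$. All coefficients are locally Lipschitz on [0,∞), uniformly in s. By pathwise uniqueness, the processes can be driven by one Brownian motion.

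We now use the classical one-dimensional comparison argument [19]. The difference $r-r^+$ has no local time at zero, because the common noise coefficient is Lipschitz. On $\{r>r^+\}$, reflection cannot increase this difference, and

$$\beta(r)-\beta_+(r^+)\le\beta(r)-\beta(r^+)\le-aH(r-r^+).$$

Tanaka's formula then gives

$$\int_0^\infty\big(p_0(|u|>x)-P(R_+>x)\big)_+dx\le E(r_0-r_0^+)_+\le e^{-c|s_0|}m_1(s_0).$$

Average over the realization of p and let $s_0\to-\infty$. This proves the upper bound in (23). The lower bound follows in the same way from $E(r_0^--r_0)_+\le e^{-c|s_0|}ER_-$.

**The comparison laws coincide.** Relations (21) and (23) imply

$$b_1(\Theta+ER_+)\ge\gamma\ge b_2(\Theta+ER_-).\tag{24}$$

In particular, $b_1>0$. For A, B > 0, let Ψ(A,B) be the mean of the density on [0,∞) proportional to

$$(a+x)^{-2}\exp\Big(-\int_0^x\frac{t\,dt}{A+Bt}\Big).$$

The function Ψ is smooth. Moreover $\partial_A\Psi>0$, since this derivative is the covariance of the strictly increasing functions x and $\int_0^xt(A+Bt)^{-2}dt$.

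A change of variable in (22) gives $b\,ER(b,b',\tau)=\Psi(a\tau b^2,\tau bb')$. Hence (24) yields

$$\Psi(a\tau_2b_1^2,\ \tau_2b_1b_2)-\Psi(a\tau_1b_2^2,\ \tau_1b_1b_2)\ge(b_2-b_1)\Theta\ge0.\tag{25}$$

If $\mu_\infty=0$, the two second arguments agree, and $\partial_A\Psi>0$ forces $b_1=b_2$.

If $\mu_\infty>0$, the parameters lie in a fixed compact set, so (25) gives $b_2-b_1\le C(\tau_2-\tau_1)$. On the other hand, (21), (23) and the smoothness of $ER(b,b',\tau)^2$ give

$$\tau_2-\tau_1\le C\mu_0(ER_+^2-ER_-^2)\le C\mu_0\{(b_2-b_1)+(\tau_2-\tau_1)\}.$$

For small $\mu_0$, both differences vanish.

In either case b and τ equal constants $b_*$ and $\tau_*$, and $|u|$ has the law of $R_*=R(b_*,b_*,\tau_*)$. Its density satisfies $\tau_*(g^2\pi)'=-gr\pi$. Multiply by r/g, integrate by parts, and use $(r/g)'=a/g^2$. This gives

$$ER_*^2=a\tau_* .\tag{26}$$

Along our subsequence, therefore, $b\to b_*$ and $\|\tilde{\mathbf w}\|^2\to\xi_*:=\mu_\infty a\tau_*$ in probability, with $\tau_*=\tau(\xi_*)$.

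### 4.6. Steady-state analysis

For Θ < ∞, (19) and (26) show that the taps outside J contribute $a\tau_*+o(1)$ to $\xi/\mu=E\langle\tilde u^2\rangle$. To treat the taps in J, put $b^\circ=b_*$.

For Θ = ∞, we have $\mu_\infty=0$. In this case let J be the set of all taps, and put $b^\circ=\gamma/\langle|\theta|\rangle$, $\xi_*=0$ and $\tau_*=\tau(0)$.

In both cases $b/b^\circ\to1$ in $L^q$, by Section 4.5 or by (18). The numbers $g_k^\circ=a+b^\circ|\theta_k|$ are comparable to $\bar g_k$, with constants that may now depend on Θ. The ratios $\varrho_k=g_k/g_k^\circ$ satisfy

$$|\varrho_k-1|\le|b/b^\circ-1|+Cb|z_k|/\sqrt{\bar g_k}.$$

By (19),

$$E\langle\bar g(\varrho-1)^4\rangle_J\le o(1)+C\big(Eb^8\cdot|J|/M\big)^{1/2}\to0,$$

because either $|J|=o(M)$ or $Eb^8\to0$.

Stationarity of $\tilde u_k^2$ and (10) give exactly

$$2E[\varrho_kH_k\tilde u_k^2]=g_k^\circ E[\varrho_k^2V_k].$$

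Average over J. By (6), (19) and Hölder's inequality, we may replace $\varrho_k,H_k,V_k$ by $1,H(\xi_*),V(\xi_*)$ with total error o(1). Thus

$$E\langle\tilde u^2\rangle_J=\tau_*\langle g^\circ\rangle_J+o(1).$$

Here $\langle g^\circ\rangle_J\to b_*\Theta$ if Θ < ∞, and $\langle g^\circ\rangle_J=1$ if Θ = ∞. Consequently $\xi/\mu\to\rho\tau_*$, where $\rho=a+b_*\Theta$ in the first case and ρ = 1 in the second. Also $\xi\to\xi_*$, since ρ = a when $\mu_\infty>0$. Hence $\tau(\xi)\to\tau_*$.

It remains to evaluate ρ for finite Θ. For α > 0, let $X_\alpha$ have density proportional to $(1+x)^{\alpha-2}e^{-\alpha x}$ on [0,∞), and put

$$N(\alpha)=EX_\alpha=\frac{\int_0^\infty x(1+x)^{\alpha-2}e^{-\alpha x}dx}{\int_0^\infty(1+x)^{\alpha-2}e^{-\alpha x}dx}.\tag{27}$$

By (22), $b_*R_*/a$ has the law of $X_\alpha$ with $\alpha=a/(\tau_*b_*^2)$. Either $\tau_*=\tau(0)$ or Θ = 0. So the relation $b_*(\Theta+ER_*)=\gamma$ becomes

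$$\Theta\sqrt{\frac{1-\gamma}{\tau(0)\,\alpha}}+(1-\gamma)N(\alpha)=\gamma,\tag{28}$$

and $\rho=1-aN(\alpha)$.

The function N is continuous and strictly decreasing, because $x-\log(1+x)$ is increasing. It tends to infinity as α → 0, by monotone convergence. It tends to zero as α → ∞, since the computation (26) gives $EX_\alpha^2=1/\alpha$. Thus (28) has exactly one root, and ρ does not depend on the subsequence. We have proved the main result.

**Theorem 2.** *Let γ ∈ (0,1), κ, ϵ > 0 and K be fixed, and let Assumptions 1 and 2 hold. There is a $\mu_0>0$ such that, along every sequence satisfying Assumption 3 with $\mu\le\mu_0$ and $\|\mathbf w_o\|\le K$, the steady-state MSD of (2) satisfies*

$$\xi=\big(\rho+o(1)\big)\,\frac{\mu}{2(1+\epsilon)}\,\frac{h_U(\xi)}{h_G(\xi)}.\tag{29}$$

*If Θ = ∞, then ρ = 1. If Θ < ∞, then*

$$\rho=1-(1-\gamma)N(\alpha),$$

*where α is the unique root of (28). In the latter case, the stationary empirical distribution of the gains $M\phi_k$ converges weakly, in probability, to the law of $(1-\gamma)(1+X_\alpha)$.*

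**Remark 4.1.** By (28), ρ increases strictly and continuously from 1−γ at Θ = 0 to 1 as Θ → ∞.

**Remark 4.2.** In (1), with mean gains $\bar\phi_k$ and $\bar y=\sum_k\bar\phi_kx_k^2$,

$$\mathrm{Tr}\{\bar{\mathbf Y}\}=\sum_k\bar\phi_k\frac{E[x_k^2(\bar y+\epsilon)^{-2}]}{E[x_k^2(\bar y+\epsilon)^{-1}]}.$$

In our regime $\sum_k\bar\phi_k\to1$ and $\sum_k\bar\phi_k^2\le E\nu\to0$, so this trace tends to $1/(1+\epsilon)$. Thus (1) becomes (29) with ρ replaced by one. Under the hypotheses of Theorem 2, it is asymptotically correct if and only if Θ = ∞.

## 5. Examples

The following are analytical consequences of Theorem 2.

**Fixed step size.** Consider IPNLMS with fixed $\mu\le\mu_0$ and o(M) nonzero taps. Then Θ = 0, $h_G=1$ and $h_U=\xi+\sigma_v^2$, where $\sigma_v^2=Ev^2$. Hence

$$\xi\to\frac{(1-\gamma)\mu\sigma_v^2}{2(1+\epsilon)-(1-\gamma)\mu}.$$

Formula (1) gives $\mu\sigma_v^2/(2(1+\epsilon)-\mu)$ instead. At γ = 1/2, this exceeds the true limit by more than 3 dB.

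**An intermediate case.** Let γ = 1/2, μ → 0 and Mμ → ∞. Take $k_0\sim\tau(0)M\mu/4$ nonzero taps, each of magnitude $k_0^{-1/2}$. Then $\Theta=\sqrt{\tau(0)}/2$. Since $X_2$ is exponential with mean 1/2, the root of (28) is α = 2, and ρ = 3/4. The rescaled magnitudes of the inactive weights are asymptotically exponential. For the regularized stable-PNLMF algorithm,

$$\frac\xi\mu\to\frac{3}{4(1+\epsilon)}\,\frac{E[v^6(1+v^2)^{-2}]}{E[v^2(3+v^2)(1+v^2)^{-2}]}.$$

**Krylov projection.** Let the regressors be Gaussian, and let $\mathbf w_o$ be any vector of norm at most K, sparse or dispersive. Given the training data, $\mathbf Q^T\mathbf x_t$ again satisfies Assumption 1. Moreover,

$$\|\mathbf Q^T\mathbf w_o\|_1\le K+\sqrt M\,\|\hat{\mathbf p}-\mathbf w_o\|,\qquad E\|\hat{\mathbf p}-\mathbf w_o\|^2\le CM/t_0 .$$

Suppose that $\mu\le\mu_0$, Mμ → ∞ and $t_0\mu/M\to\infty$. Then $\|\mathbf Q^T\mathbf w_o\|_1/\sqrt{M\mu}\to0$ in probability. Apply Theorem 2 along almost surely convergent subsequences. The conditional MSD of the full-gain KPNLMS and regularized stable-KPNLMF algorithms then satisfies (29), in probability, with ρ = 1−γ.

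## 6. Conclusion

For white i.i.d. regressors and small step sizes, we have proved stability of the exact proportionate recursion and evaluated its steady-state MSD for long sparse systems. The dependence of the gains on the weights changes the leading term by the factor ρ, which is determined by one scalar equation. The threshold $\mu_0$ is not explicit. The analysis does not cover transient or tracking behavior, colored or tapped-delay-line regressors, the unstabilized cubic nonlinearity, or the reduced-complexity gains of [1].
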